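# On the maximum principle for the functional $\sup_x F(x,u(x),Du(x))$

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $F(x,y,p)$ be a continuous real function, where $x=(x_1,x')$ ranges over an open set $\Omega\subset\mathbb R^n$, $y\in\mathbb R$ and $p\in\mathbb R^n$. For open $G\Subset\Omega$ put
$$H(u;G)=\operatorname*{ess\,sup}_{x\in G}F(x,u(x),Du(x)).$$
A locally Lipschitz function $u$ is a *minimal in the absolute sense* (a.s. minimal) if $H(u;G)\le H(v;G)$ for every such $G$ and every $v\in C(\overline G)$ which is locally Lipschitz in $G$ and equals $u$ on $\partial G$. We write $V(x,y)=F(x,y,0)$.

Aronsson introduced this notion for $n=1$ in [1]. Theorem 10 of that paper says that every a.s. minimal is monotonic, provided that $F\in C^1$ and

1) $p\cdot F_p>0$ for $p\ne0$,
2) $F\to+\infty$ as $|p|\to\infty$,
3) $F_{x_1}\ge0$ everywhere (or $\le 0$ everywhere).

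Monotonicity on an interval is equivalent to the maximum principle
$$\min_{\partial G}u\le u\le\max_{\partial G}u\quad\text{in every }G\Subset\Omega. \tag{$*$}$$
Both the hypotheses and the conclusion thus make sense for all $n$. Does the theorem remain true when $n\ge2$? If not, what has to be added?

In sections 2 and 3 we show that it is false for every $n\ge2$, even for an $F(x,p)$ which is of class $C^\infty$, strictly convex in $p$ and strictly increasing in $x_1$. Such an $F$ can have a nonzero a.s. minimal with compact support (Theorem 1).

In section 4 we prove $(*)$ under the assumptions that $V_{x_1}\ge0$, that $F-V\ge c|p|^m$ locally for an integer $m\ge2$, and that
$$V\in C^{m(n-1)}$$
(Theorem 3). If $(m,n)\ne(2,2)$, no smaller exponent will do in the class of $F\in C^1$ satisfying 1)–3) (Theorem 2). We leave the sharpness open for $m=n=2$.

Theorem 1 also bears on uniqueness. For convex coercive $F(x,p)$ with a strict minimum at $p=0$, Miao, Wang and Zhou [7] proved that a.s. minimals are determined by their boundary values if $V$ is constant. The examples of non-uniqueness of Jensen, Wang and Yu [5] and Yu [13] use interior maxima of $V$, where a Hamilton–Jacobi equation $F=\lambda$ loses uniqueness. In our example $V$ has no local maximum, and none of these equations loses uniqueness (section 5).

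The construction develops Whitney's function which is not constant on an arc of critical points [11]. Mather [6] used such functions to construct Aubry sets for potentials of finite smoothness. The use of Morse's lemma [8] in section 4 follows the work of Fathi, Figalli and Rifford [3] on the Mather quotient, where the exponent $2n-2$ occurs; see also Sorrentino [9].

## 2. Two functions with orthogonal gradients

In the rest of the paper $n\ge2$, and "smooth" means $C^\infty$. We first construct the a.s. minimal $u$ together with the function $E$ which is to become $F(x,Du(x))$.

### 2 A. *One step of the construction*

Let $Q=\{|x_1|\le1,\ |x'|\le1\}$. Fix a smooth non-decreasing $\psi$ with $\psi(t)=0$ for $t\le-\frac12$ and $\psi(t)=1$ for $t\ge\frac12$, and put
$$U_0(x)=\psi(x_1)+9|x'|^2,\qquad E_0(x)=x_1 .$$

**Definition:** A point is *ordinary* for a pair $(U,E)$ if near it there are smooth coordinates $(E,w)$, $w\in\mathbb R^{n-1}$, in which $U$ depends only on $w$.

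A point where $DU$ and $DE$ are linearly independent is ordinary. For $(U_0,E_0)$, all points off the segment $x'=0$, $|x_1|\le\frac12$ are ordinary. We shall replace this segment by $N$ short ones.

Fix $0<\theta<n-1$. Let $N>36$ be an integer and put $r=N^{-1/(1+\theta)}$. Since $1+\theta<n$, for large $N$ we can choose distinct points $z_1,\dots,z_N\in 5r\mathbb Z^n$ with $z_j+2rQ\subset\frac14Q$. These cylinders are disjoint. We number the points so that their first coordinates $z_{j1}$ are non-decreasing, and we put $t_j=-\frac12+(j-\frac12)/N$.

**Lemma 1:** *For $0<b\le1/(5N)$ there are smooth functions $U^b,E^b$ on $\mathbb R^n$ such that*

a) *$(U^b,E^b)=(U_0,E_0)$ outside $\frac34Q$;*

b) *for $\xi\in2Q$,*
$$U^b(z_j+r\xi)=\frac{j-1+U_0(\xi)}N,\qquad E^b(z_j+r\xi)=t_j+bE_0(\xi);$$

c) *$E^b_{x_1}>0$ everywhere;*

d) *every point outside $\bigcup_j(z_j+\frac r2Q)$ is ordinary.*

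**Proof:** The intervals $I_j=[t_j-2b,t_j+2b]$ are disjoint and lie in $(-\frac12,\frac12)$. Let $\zeta$ be one of the values $z_j'$. For the indices with $z_j'=\zeta$, the intervals $|x_1-z_{j1}|\le2r$ are disjoint and come in the same order as the $I_j$. Hence there is a smooth $h_\zeta$ with $h_\zeta'>0$ which equals $t_j+b(x_1-z_{j1})/r$ on these intervals and equals $x_1$ for $|x_1|\ge\frac34$.

Take smooth functions $0\le\chi_\zeta(x')\le1$ with disjoint supports in $|x'|<\frac34$, such that $\chi_\zeta=1$ for $|x'-\zeta|\le2r$. Then
$$E^b(x)=x_1+\sum_\zeta\chi_\zeta(x')\,(h_\zeta(x_1)-x_1)$$
has the properties required of it in a)–c), and $x\mapsto(E^b(x),x')$ is a diffeomorphism of $\mathbb R^n$.

We define $U^b$ in the coordinates $t=E^b(x)$ and $x'$. Put $\Psi(t)=N^{-1}\sum_j\psi((t-t_j)/b)$ and choose smooth functions as follows:

- $\gamma(t)\in\mathbb R^{n-1}$ satisfies $|\gamma|\le\frac14$, $\gamma=z_j'$ on $I_j$, and $\gamma=0$ for $|t|\ge\frac12$.
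- $f:[0,\infty)\to[0,1)$ satisfies $f'>0$, and $f(a)=9a/(Nr^2)$ for $a\le4r^2$. This is possible since $N>36$.
- $0\le\alpha(t)\le1$ equals $1$ for $|t|\le\frac12$ and $0$ for $|t|\ge\frac34$.
- $\kappa$ is non-increasing, and equals $1$ on $[0,\frac12]$ and $0$ on $[\frac34,\infty)$.

With $\eta=\alpha(t)\kappa(|x'|)$, set
$$U^b=\eta P_1+(1-\eta)P_2,\qquad P_1=\Psi(t)+f(|x'-\gamma(t)|^2),\qquad P_2=\psi(t)+9|x'|^2 .$$
Then a) and b) hold.

Suppose that $|x'|\ge\frac12$, and keep $t$ fixed. Both $P_1$ and $P_2$ have a positive radial derivative in $x'$, the function $\eta$ is radially non-increasing, and $P_1<2<P_2$. Hence $U^b$ has a positive radial derivative, and the point is ordinary.

Suppose that $|x'|<\frac12$. Where $\alpha\ne1$ we have $\gamma=0$ and $\Psi=\psi$. Therefore
$$U^b=\Psi(t)+\omega(t,|x'-\gamma(t)|^2),\qquad\omega(t,a)=\alpha(t)f(a)+9(1-\alpha(t))a .$$
Since $\omega_a>0$, the points with $x'\ne\gamma(t)$ are ordinary. Moreover $\omega(t,a)=a\,e(t,a)^2$ with $e$ smooth and positive. Near the curve $x'=\gamma(t)$ we may use the coordinates $t$ and $w=e(t,|x'-\gamma|^2)(x'-\gamma)$, and then $U^b=\Psi(t)+|w|^2$. The function $\Psi$ is locally constant unless $|t-t_j|\le b/2$ for some $j$. The corresponding points of the curve lie in $z_j+\frac r2Q$. This proves d).

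Call a smooth field $A(x)$ of positive definite symmetric matrices of trace $\frac12$ *adapted* to $(U,E)$ if
$$A\,DU\cdot DE=0 .$$
Near an ordinary point such a field exists: make the differentials of the coordinates $(E,w)$ orthonormal, and normalize the trace. Convex combinations of adapted fields are adapted, so they can be joined by partitions of unity.

Fix a field $A_0$ adapted to $(U_0,E_0)$ outside $\frac12Q$. By Lemma 1, there is a field $A^b$ adapted to $(U^b,E^b)$ outside $\bigcup_j(z_j+\frac r2Q)$ which equals $A_0(x)$ near $\partial Q$ and $A_0((x-z_j)/r)$ near the boundary of $z_j+rQ$.

### 2 B. *Passage to the limit*

**Lemma 2:** *Let $0<\theta<n-1$. There are a compact, totally disconnected set $K$, functions $u,E\in C^1(\mathbb R^n)$ which are smooth off $K$, and a field $A$ adapted to $(u,E)$ off $K$, such that*

a) *$u\ge0$, $u\not\equiv0$, and $u$ has compact support;*

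b) *$Du=DE=0$ on $K$, and $E_{x_1}>0$ off $K$;*

c) *outside a compact set, $E=x_1$ and $A$ is constant.*

*With $d(x)=\min(1,\operatorname{dist}(x,K))$, we can in addition arrange either one of the following:*

I) *$E\in C^\infty(\mathbb R^n)$ and $|Du|\le Cd^{\theta/2}$.*

II) *For a given $m$ with $(m-1)\theta>1$, we have $E\in C^\beta$ for all $\beta<m\theta$, and off $K$*
$$E_{x_1}\ge c\,d^{m\theta-1},\quad|A^{-1}|\le C,\quad|D^iA|\le C_id^{-i},\quad|D^iu|\le C_id^{1+\theta-i}\quad(i\ge1).$$

**Proof:** Let $0<b_k\le1/(5N)$ for $k\ge0$, and put $B_0=1$, $B_k=b_0\cdots b_{k-1}$. The only cell of generation $0$ is $Q$. A cell $z+r^kQ$ of generation $k$ has the children $z+r^k(z_j+rQ)$, $1\le j\le N$. Its *shell* is what remains after the interiors of the children are removed. Let $K$ be the set of points which lie in a cell of every generation. It is compact and totally disconnected. It meets each cell only in the concentric cylinder of one quarter the size, so $d$ is comparable to $r^k$ on the shells of generation $k$.

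Start with $(U_0,E_0)$. Before step $k$, the pair has the form
$$\big(\text{const}+N^{-k}U_0(\xi),\ \text{const}+B_kE_0(\xi)\big),\qquad\xi=(x-z)/r^k, \tag{1}$$
on each cell $z+r^kQ$ of generation $k$. Step $k$ consists in replacing $U_0,E_0$ in (1) by $U^{b_k},E^{b_k}$. By Lemma 1, the new pair is smooth and has the form (1) on the cells of the next generation.

Near a point off $K$, only finitely many changes are made. The limit pair $(U,E)$ is therefore smooth off $K$, and $E_{x_1}>0$ there. An adapted field is given by $A=A^{b_k}(\xi)$ on the shells of generation $k$ and $A=A_0$ outside $Q$.

It remains to choose the $b_k$. Note that $N^{-k}r^{-k}=r^{k\theta}$.

*Case I.* Put $b_k=1/(5Ni)$ for $k_i\le k<k_{i+1}$. Here $0=k_1<k_2<\cdots$, and for $i\ge2$ the number $k_i$ exceeds the $C^i(Q)$ norms of $U^b$ and $E^b$ with $b=1/(5Ni)$. For each fixed $l$, the $C^l(Q)$ norms of $U^{b_k}$ and $E^{b_k}$ are then $O(k+1)$. Step $k$ changes $U$ by $O((k+1)r^{k\theta})$ in $C^1$, and it changes $E$ by $O((k+1)B_kr^{-kl})$ in $C^l$. Since $b_k\to0$, all these series converge. Thus $U\in C^1$ and $E\in C^\infty$. On the shells of generation $k$ we have $|DU|\le Cr^{k\theta/2}$.

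*Case II.* Put $b_k=r^{m\theta}$ for all $k$. This is allowed for large $N$, because $Nr^{m\theta}=r^{(m-1)\theta-1}$. Step $k$ changes $U$ by $O(r^{k\theta})$ in $C^1$ and $E$ by $O(r^{k(m\theta-\beta)})$ in $C^\beta$. Thus $U\in C^1$, and $E\in C^\beta$ for $\beta<m\theta$; note that $m\theta>1$. All shells carry rescaled copies of the same smooth functions. The estimates in II therefore hold in $Q$, with $U$ in place of $u$.

In both cases, (1) shows that $DU=DE=0$ on $K$.

Take a smooth $\Lambda\ge0$ with $\Lambda(0)>0$ and $\Lambda=0$ on $[1,\infty)$, and put $u=\Lambda(U)$. The field $A$ is adapted to $(u,E)$, and $u$ inherits the estimates for $U$. Outside $\frac34Q$ we have $u_{x_1}=0$ and $E=x_1$. There the constant matrix $I/(2n)$ is also adapted, so by a cut-off we may assume that $A=I/(2n)$ outside $Q$.

Now $u=0$ if $x_1\ge1$ or $|x'|\ge1$, while $u=\Lambda(9|x'|^2)$ if $x_1\le-1$. Redefine everything on $x_1<-2$ by reflection in the hyperplane $x_1=-2$: make $u$ even and $E+2$ odd, conjugate $A$ by the reflection, and add to $K$ its mirror image. Then $u$ has compact support, and all the assertions hold.

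## 3. Minimals with compact support

We recognize a.s. minimals by the usual argument along characteristics (compare [2] and [12]).

**Lemma 3:** *Let $F(x,p)$ be of class $C^1$ on $\mathbb R^n\times\mathbb R^n$ and convex in $p$. Suppose that $u$ and $E(x)=F(x,Du(x))$ are of class $C^1$ and that*
$$DE\cdot F_p(x,Du)=0\quad\text{everywhere}. \tag{2}$$
*Then $u$ is an a.s. minimal in $\mathbb R^n$.*

**Proof:** Otherwise there are $G$, a competitor $v$ and a point $x_0\in G$ with $\lambda=H(v;G)<E(x_0)$. Put $X=F_p(x,Du)$ and $w=u-v$. Convexity gives $X\cdot Dw\ge E-\lambda$ a.e. in $G$. Since $X$ and $E$ are continuous, the mollifications of $w$ satisfy the same inequality up to an error which tends to zero locally uniformly.

Take a maximal trajectory of $X$ in $G$ through $x_0$. By (2), $E$ is constant on it, so $w$ increases along it at a rate of at least $E(x_0)-\lambda$. As $w$ is bounded, the trajectory reaches $\partial G$ in finite time in both directions. But $w=0$ at both ends, which is a contradiction.

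Let $K,u,E,A$ be as in Lemma 2. Take a truncated regularized distance $\rho$ ([10], Chapter VI). It is smooth off $K$, comparable to $d$, constant outside a compact set, and satisfies $|D^i\rho|\le C_id^{1-i}$. Put $s=C_0\rho^{\theta/2}$ in case I and $s=C_0\rho^\theta$ in case II, with $C_0$ so large that $|Du|\le s$. For $x\notin K$ define
$$q(x,p)=s^{-2}A(x)p\cdot p,\qquad T(x)=q(x,Du(x)).$$
Since $A$ has trace $\frac12$, we have $q\le|p|^2/(2s^2)$ and $0\le T\le\frac12$.

Let $g\in C^1[0,\infty)$ be a convex function with $g(0)=0$, which is smooth on $(0,\infty)$ and has $g'>0$ there. It will be chosen below. Fix a smooth convex $\nu$ with $\nu(t)=-t$ for $t\le1$ and $\nu(t)=-2$ for $t\ge3$. Write
$$\sigma=g(s^2),\qquad\tau=g(|p|^2)/\sigma,$$
and define
$$F(x,p)=E(x)+g(|p|^2)+R(x,p),\qquad R=\begin{cases}\sigma\,[\nu(\tau-q)-T]&\text{for }x\notin K,\\0&\text{for }x\in K.\end{cases} \tag{3}$$
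Finally, let
$$\Gamma=9|D(s^2)|+6s^4|D(s^{-2}A)|+s^2|DT| .$$
This function is continuous off $K$, vanishes outside a compact set, and does not depend on $g$.

**Lemma 4:** *The function $F$ is even in $p$. For $x\notin K$ it is smooth, and*

a) *$F=E+\sigma(q-T)$ when $|p|\le s$;*

b) *$R=-\sigma(2+T)$ when $\tau\ge6$, and $|p|^2\le6s^2$ when $\tau\le6$;*

c) *$F_{pp}$ is positive definite, and $F-V\ge\max(\sigma q,\ g(|p|^2)-2\sigma)$;*

d) *$|R|\le3\sigma$ and $|R_x|\le g'(s^2)\,\Gamma$.*

**Proof:** If $|p|\le s$, then $-\frac12\le\tau-q\le1$. This gives a), and also the smoothness near $p=0$. If $|p|\ge s$, the convexity of $g$ gives $\tau\ge|p|^2/s^2\ge2q$, and b) follows.

For $|p|\le s$ we have $F_{pp}=\sigma q_{pp}$. For $p\ne0$,
$$F_{pp}\ge(1+\nu')\,D_p^2[g(|p|^2)]+(-\nu')\,\sigma q_{pp},$$
and the right member is a convex combination of positive definite matrices. Further, $F-V=g(|p|^2)+\sigma\nu(\tau-q)$ and $\nu(t)\ge\max(-t,-2)$. This proves c).

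We always have $|\nu(\tau-q)|\le2$, and
$$R_x=(\nu-T-\tau\nu')\,D\sigma-\sigma(\nu'q_x+DT).$$
Where $\nu'\ne0$ we have $\tau\le6$ and $|p|^2\le6s^2$. Since $\sigma\le s^2g'(s^2)$, we obtain d).

Suppose now that $g$ can be chosen so that
$$F\in C^1,\qquad DR=0\ \text{ on }K\times\mathbb R^n,\qquad g'(s^2)\Gamma\le\tfrac12E_{x_1}\ \text{ off }K. \tag{4}$$
Then $F$ has the following three properties.

A) *$F$ is even and strictly convex in $p$, and $F_{pp}$ is positive definite off $K\times\{0\}$. Also, $(F-V)/|p|\to\infty$ as $|p|\to\infty$, uniformly in $x$.*

B) *$F_{x_1}>0$ for $x\notin K$ and $F_{x_1}=0$ for $x\in K$. Since $K$ contains no segment, $F$ is strictly increasing in $x_1$.*

C) *$F(x,Du)=E$, equation (2) holds at every point, and $u$ is an a.s. minimal in $\mathbb R^n$.*

Indeed, A) and B) follow from (3) and Lemma 4 c), d). Off $K$, Lemma 4 a) gives $F(x,Du)=E$ and $F_p(x,Du)=2\sigma s^{-2}A\,Du$, which is orthogonal to $DE$. On $K$ we have $Du=DE=0$ and $F(x,0)=E$. So C) follows from Lemma 3.

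In particular, $F$ satisfies the conditions 1)–3) of the introduction.

**Theorem 1:** *For every $n\ge2$ there are a function $F(x,p)$ in $C^\infty(\mathbb R^n\times\mathbb R^n)$, a compact totally disconnected set $K$ and a nonzero $u\in C^1(\mathbb R^n)$ with compact support, such that* A), B) *and* C) *hold, with $E\in C^\infty$. In particular, $(*)$ fails.*

**Proof:** We use case I of Lemma 2. Let $t_0=\max s^2$. For $0<t\le t_0$, let $\Theta(t)$ be the least common bound, on the set $\{s^2\ge t\}$, for $1/d$, for $2\Gamma/E_{x_1}$, and for all derivatives of order at most $1/t$ of $s^2$, $s^{-2}A$ and $T$. This set has positive distance from $K$, and the functions involved are constant outside a compact set. Hence $\Theta$ is finite. It is non-increasing.

Let $g_0$ be smooth on $\mathbb R$, with $g_0=0$ for $t\le0$ and $g_0''>0$ for $t>0$. Put $g(t)=\sum_{i\ge1}c_i\,g_0(t-2^{-i}t_0)$. If the $c_i>0$ are small enough, then $g\in C^\infty(\mathbb R)$ and
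$$g(t)+g'(t)\le e^{-\Theta(t)}\qquad(0<t\le t_0).$$
This gives the inequality in (4). It also gives $\sigma\le e^{-1/d}$, and it shows that each fixed derivative of $s^2$, $s^{-2}A$ or $T$ is $O(\log(1/\sigma))$ as $x\to K$.

Apply the Landau–Kolmogorov inequality
$$\sup|g^{(j)}|\le C\,(\sup|g|)^{1-j/J}\,(\sup|g^{(J)}|)^{j/J}$$
on $(-\infty,t]$, with $J$ large. As $g$ is non-negative and non-decreasing, we get
$$|g^{(j)}(t)|\le C_{j,\varepsilon}\,g(t)^{1-\varepsilon}\qquad(t\le6t_0,\ 0<\varepsilon<1).$$
Consequently, as $x\to K$, every derivative of $\sigma$ is $O(\sigma^{1-\varepsilon})$ for every $\varepsilon$. In the region $\tau\le6$ the same is true of $g(|p|^2)$. In that region every derivative of $\tau$ and of $q$ is therefore $O(\sigma^{-\varepsilon})$ for every $\varepsilon$. In the region $\tau\ge6$ we have $R=-\sigma(2+T)$.

It follows that $R$ and each of its derivatives in $(x,p)$ is $O(\sigma^{1/2})=O(d^2)$, uniformly in $p$. Each of these functions, extended by zero, is thus differentiable with zero derivative on $K\times\mathbb R^n$. Hence $R\in C^\infty$. Since $E$ and $g(|p|^2)$ are smooth, $F\in C^\infty$ and (4) holds.

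The minimum of this $F$ at $p=0$ is flat of infinite order when $x\in K$. We can make the order finite at the expense of smoothness.

**Theorem 2:** *Let $m\ge2$ and $n\ge2$ be integers with $(m,n)\ne(2,2)$, and let $1\le\beta<m(n-1)$. There are a function $F(x,p)$ in $C^1(\mathbb R^n\times\mathbb R^n)$, a compact totally disconnected set $K$ and a nonzero $u\in C^1(\mathbb R^n)$ with compact support, such that* A), B) *and* C) *hold and*
$$V\in C^\beta,\qquad F(x,p)\ge V(x)+c|p|^m\quad(c>0).$$

**Proof:** Since $(m-1)(n-1)>1$, we can choose $\theta<n-1$ with $(m-1)\theta>1$ and $m\theta>\beta$. Use case II of Lemma 2, and take $g(t)=\delta t^{m/2}$. The estimates of that lemma give
$$|D^iT|\le C_id^{-i},\qquad|D^i\sigma|\le C_i\delta\,d^{m\theta-i},\qquad\Gamma\le Cd^{2\theta-1}.$$
Thus $g'(s^2)\Gamma\le C\delta\,d^{m\theta-1}$, and the inequality in (4) holds for small $\delta$.

By Lemma 4 d), $R=O(d^{m\theta})$ and $R_x=O(d^{m\theta-1})$. The derivative $R_p=\nu'\cdot(D_p[g(|p|^2)]-\sigma q_p)$ vanishes unless $|p|^2\le6s^2$, so $R_p=O(s^{m-1})$. Since $m\theta>1$, the rest of (4) follows.

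We have $V=E-\sigma T$ off $K$ and $V=E$ on $K$. The bounds $|D^i(\sigma T)|\le C_id^{m\theta-i}$, valid for all $i\ge0$, show that $\sigma T$, extended by zero, belongs to $C^\beta$. Hence $V\in C^\beta$.

For the lower bound we use Lemma 4 c). If $\tau\le6$, then $\sigma q=\delta s^{m-2}Ap\cdot p\ge c|p|^m$. If $\tau\ge6$, then $g(|p|^2)-2\sigma\ge\frac23\delta|p|^m$. On $K$ we have $F-V=\delta|p|^m$.

## 4. A sufficient condition for the maximum principle

In this section $F$ may depend on $y$, and it need not be convex or differentiable in $p$. We assume that $F$ is continuous, that $F>V$ for $p\ne0$, and that $V\in C^1$ with $V_{x_1}\ge0$. We denote by $\operatorname{Lip}u(x)$ the limit of the Lipschitz constants of $u$ on balls shrinking to $x$.

**Lemma 5:** *Let $u$ be an a.s. minimal and $G\Subset\Omega$, and suppose that $a=\max_{\partial G}u<a'=\max_{\overline G}u$. For $a<c<a'$ put*
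$$M(c)=\max\{V(x,c):x\in G,\ u(x)\ge c\}.$$
*Then $M$ is upper semicontinuous, and*

a) *$F(x,u,Du)\le M(u)$ a.e. in $G'=\{x\in G:a<u(x)<a'\}$;*

b) *for each $c$ there is a point $x_c\in G'$ with $u(x_c)=c$, $V(x_c,c)=M(c)$ and $\operatorname{Lip}u(x_c)=0$;*

c) *$V_x(x_c,c)=0$ for almost every $c$.*

**Proof:** The semicontinuity follows by compactness. Compare $u$ with the constant $c$ on $\{x\in G:u>c\}$. This gives $F(x,u,Du)\le M(c)$ a.e. in that set. Letting $c$ increase to $u(x)$ through rational values, we get a).

Take a point at which $M(c)$ is attained, and move it in the positive $x_1$-direction until $u=c$. This happens before $\partial G$ is reached, and $V(\cdot,c)$ does not decrease on the way. Call the resulting point $x_c$. The function
$$h(x)=M(u(x))-V(x,u(x))$$
is non-negative and upper semicontinuous on $G'$, and $h(x_c)=0$. By a), $(F-V)(x,u,Du)\le h$ a.e. Since $Du$ is bounded and $F>V$ for $p\ne0$, it follows that $\operatorname{Lip}u(x_c)=0$.

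If $L$ bounds $|V_y|$ on $\overline G\times[a,a']$, then $M(c)-Lc$ is non-increasing. So $M$ is differentiable at almost every $c$. For such $c$, since $Du(x_c)=0$, the function $h$ is differentiable at $x_c$ with gradient $-V_x(x_c,c)$. But $h$ has a minimum there. This proves c).

**Remark:** If $V_{x_1}>0$ everywhere, then c) is impossible. The same argument applies to $-u$ and $F(x,-y,-p)$, so $(*)$ holds. The exceptional set $K$ in B) can therefore not be empty.

We need Morse's lemma [8] with a parameter. The proof is his induction. Call $f$ an *$l$-function for $S$* if $f$ is of class $C^l$ on an open set containing $S$ and vanishes on $S$.

**Lemma 6:** *Let $S\subset\mathbb R^n\times\mathbb R$ and let $l\ge0$ be an integer. There are countably many $C^1$ maps $\varphi_i:\mathbb R^{n_i}\times\mathbb R\to\mathbb R^n$, $0\le n_i\le n$, with the following property. For each $(x,y)\in S$ one can find $i$ and $\xi_0$ such that $x=\varphi_i(\xi_0,y)$ and*
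$$f(\varphi_i(\xi,y),y)=o(|\xi-\xi_0|^l)\qquad(\xi\to\xi_0)$$
*for every $l$-function $f$ for $S$.*

**Proof:** We allow all $n\ge0$ and use induction on $n+l$. The case $n=0$ is trivial. For $l=0$, take $\varphi(\xi,y)=\xi$.

Let $n,l\ge1$. Let $S'$ be the set of points of $S$ at which every $l$-function for $S$ has $f_x=0$. The components of $f_x$ are $(l-1)$-functions for $S'$. Apply the induction hypothesis to $S'$ and $l-1$, and integrate along the segment from $\xi_0$ to $\xi$. This gives the assertion at the points of $S'$.

By the implicit function theorem, each point of $S\setminus S'$ has a neighbourhood $O$ such that, after a permutation of the $x$-coordinates, $S\cap O$ lies in a graph $x_n=\chi(x'',y)$ with $\chi\in C^l(\mathbb R^{n-1}\times\mathbb R)$. If $f$ is an $l$-function for $S$, then $f(x'',\chi(x'',y),y)$ is an $l$-function for the projection of $S\cap O$. The induction hypothesis gives maps $\tilde\varphi_i$ for this projection, and the maps $(\tilde\varphi_i,\chi(\tilde\varphi_i,y))$ serve for $S\cap O$. Countably many such $O$ cover $S\setminus S'$.

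**Theorem 3:** *Let $m\ge2$ and $n\ge2$ be integers, and let $F$ be continuous on $\Omega\times\mathbb R\times\mathbb R^n$. Suppose that*

a) *on each compact set, $F(x,y,p)\ge V(x,y)+c_0|p|^m$ for some $c_0>0$;*

b) *$V\in C^{m(n-1)}(\Omega\times\mathbb R)$;*

c) *$V_{x_1}\ge0$.*

*Then every a.s. minimal in $\Omega$ satisfies $(*)$.*

**Proof:** Put $k=m(n-1)$. By symmetry it suffices to prove the upper bound. Suppose that it fails, and use the notation of Lemma 5. By a) we have $|Du|^m\le Ch$ a.e. in $G'$. Since $h$ is upper semicontinuous,
$$\operatorname{Lip}u(x)\le C\,[M(u(x))-V(x,u(x))]^{1/m}\qquad\text{for all }x\in G'. \tag{5}$$
Let $Z$ be the set of $c$ with $V_x(x_c,c)=0$. We shall prove that $Z$ is a null set, which contradicts Lemma 5 c).

Apply Lemma 6 with $S=\{(x_c,c):c\in Z\}$ and $l=k-1$ to the components of $V_x$, and integrate once. For each $c\in Z$ we obtain one of the maps $\varphi=\varphi_i$ and a point $\xi_c$ such that
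$$x_c=\varphi(\xi_c,c),\qquad M(c)-V(\varphi(\xi,c),c)=o(|\xi-\xi_c|^k). \tag{6}$$
It is enough to consider those $c$ which belong to one fixed $i$.

Let $c^*$ be one of them. Since $\operatorname{Lip}u(x_{c^*})=0$, the function $u(\varphi(\xi,y))$ has Lipschitz constant at most $\frac14$ on $B\times J$, where $B$ and $J$ are a closed ball and a closed interval of the same small radius, centred at $\xi_{c^*}$ and $c^*$. We may assume that $\varphi(B\times J)\subset G'$. By the contraction principle, the equation
$$y=u(\varphi(\xi,y))$$
has a unique solution $y=w(\xi)\in J$ for each $\xi\in B$, and $w$ is Lipschitz.

Let $Z'$ be the set of the $c$ under consideration for which $(\xi_c,c)\in B\times J$. Countably many such neighbourhoods cover all the points $(\xi_c,c)$, so it suffices to show that $Z'$ is null. We have $w(\xi_c)=c$ for $c\in Z'$. If $n_i=0$, then $Z'$ is a single point. Otherwise, (5) shows that the derivative of $w$ along any segment in $B$ satisfies
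$$|w'(\xi)|\le C\,[M(w(\xi))-V(\varphi(\xi,w(\xi)),w(\xi))]^{1/m} \tag{7}$$
wherever it exists.

Fix $\varepsilon>0$. Let $Z_j$ be the set of $c\in Z'$ such that
$$M(c)-V(\varphi(\xi,c),c)\le\varepsilon|\xi-\xi_c|^k\qquad\text{for }\xi\in B,\ |\xi-\xi_c|\le1/j .$$
By (6), the sets $Z_j$ increase to $Z'$. Divide $B$ into at most $Cj^n$ convex pieces of diameter at most $1/j$. For one piece, let $Y$ be the set of $c\in Z_j$ with $\xi_c$ in that piece.

Take $c<c'$ in $Y$. On the segment from $\xi_c$ to $\xi_{c'}$, the function $w$ takes every value in $[c,c']$. At a point $\xi$ of the segment with $w(\xi)\in Y$, we have $|\xi-\xi_{w(\xi)}|\le1/j$, and (7) gives $|w'|\le C(\varepsilon j^{-k})^{1/m}$. The segment has length at most $1/j$. Hence $Y\cap[c,c']$ has outer measure at most
$$C\varepsilon^{1/m}j^{-1-k/m}=C\varepsilon^{1/m}j^{-n}.$$
Since $c$ and $c'$ are arbitrary, the same bound holds for $Y$.

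Summing over the pieces, we find that $Z_j$ has outer measure at most $C\varepsilon^{1/m}$, with $C$ independent of $j$ and $\varepsilon$. Outer Lebesgue measure is continuous along increasing unions. Letting $j\to\infty$ and then $\varepsilon\to0$, we conclude that $Z'$ is null.

## 5. Examples

**Example 1:** Let $F$ and $u$ be as in Theorem 1. In a ball containing the support of $u$, the functions $0$, $u$ and $-u$ are three a.s. minimals with boundary values zero. Nevertheless, *for every bounded open $G$ and every $\lambda\in\mathbb R$, the equation*
$$F(x,Dw)=\lambda$$
*has at most one viscosity solution $w\in C(\overline G)$ with given boundary values.*

By Ishii's theorem [4], for continuous, convex and coercive $F$ this uniqueness holds as soon as some $\phi\in C^1(\overline G)$ satisfies $F(x,D\phi)<\lambda$ in $G$. If a solution $w$ exists, it is touched from above by smooth functions at a dense set of points, and at these points $V\le\lambda$. So $V\le\lambda$ in $G$. Since $V$ is strictly increasing in $x_1$ and $G$ is open, we even have $V<\lambda$ in $G$, and we can take $\phi=0$.

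Thus, for smooth strictly convex $F$, uniqueness for all the Hamilton–Jacobi equations in all bounded domains does not imply uniqueness of a.s. minimals.

**Example 2:** Let $F$ be real-analytic and satisfy 1) and 3). The zero set of $F-V$ is $\{p=0\}$. On each compact set, Łojasiewicz's inequality gives $F-V\ge c_0|p|^m$ for some $m$. For given $u$ and $G$, the proof of Theorem 3 uses only one compact set. Hence $(*)$ holds. Aronsson's theorem therefore extends to all dimensions for analytic $F$, although it does not for $F\in C^\infty$.

**Example 3:** Take $n=3$ and $m=2$. The function $F$ of Theorem 2 is then uniformly convex in $p$, because the two matrices in the proof of Lemma 4 c) are $2\delta I$ and $2\delta A$. For uniformly convex $F\in C^1$ satisfying 1)–3) in $\mathbb R^3$, the maximum principle thus holds if $V\in C^4$, and for each $\alpha<1$ it can fail with $V\in C^{3,\alpha}$. In these counterexamples $F_{pp}$ is discontinuous on $K\times\{0\}$. We do not know whether less smoothness of $V$ suffices when $F\in C^2$ and $F_{pp}$ is positive definite everywhere.
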